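# A Topological Characterization of Tight Multiplier Rules for Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of a *mathematical program with vanishing constraints* (MPVC) are M-stationary under the constraint qualification MPVC-GCQ, and some sharper conditions are known. We ask which closed sets can be prescribed for the multiplier pairs of the biactive constraints. We answer this for *tight* sets, a class containing all closed subsets of the T-stationarity cone and all closed semialgebraic sets with empty interior. A tight set gives a necessary optimality condition if and only if it meets every path between the multiplier cones of the two branches. Every other tight set is refuted by a program with affine constraint functions that satisfies the MPVC-versions of the Mangasarian-Fromovitz and Slater conditions. The characterization extends to closed conditions imposed on all tuples of biactive constraints, provided that the condition on single constraints is tight. No bounded number of biactive constraints suffices for the counterexamples.

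**Key Words:** Mathematical programs with vanishing constraints, Optimality conditions, M-stationarity, T-stationarity, Poincaré-Miranda theorem

**Mathematics Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

We study the *mathematical program with vanishing constraints* [1]

$$
\begin{array}{lll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0 & \forall i=1,\dots,m,\\
& h_j(x)=0 & \forall j=1,\dots,p,\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 & \forall i=1,\dots,l,
\end{array}
\tag{1}
$$

where all functions are continuously differentiable on $\mathbb R^n$. The usual stationarity concepts for (1) differ only at the *biactive* indices, where $G_i$ and $H_i$ both vanish. Each concept requires the multiplier pair $(\eta_i^G,\eta_i^H)$ of every such index to lie in a fixed closed set $K\subseteq\mathbb R_+\times\mathbb R$. The KKT conditions correspond to $\eta_i^G=0,\ \eta_i^H\ge0$, M-stationarity to $\eta_i^G\eta_i^H=0$, and T-stationarity [4] to $\eta_i^G\eta_i^H\le0$.

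Hoheisel and Kanzow [8, Theorem 3.4] proved that M-stationarity is necessary for optimality under MPVC-GCQ. This has since been improved. Benko and Gfrerer [2] obtained multipliers with $\eta_i^G=0$ at all biactive indices. Harder [6, 7] worked with convex combinations of the multipliers of the branches of the feasible set. In [7], the work closest to ours, he used the Poincaré-Miranda theorem to derive conditions between strong and M-stationarity, for both complementarity and vanishing constraints.

These results show that particular sets $K$ work. Our aim is to determine where such improvements end. The two branches of a vanishing constraint have the multiplier cones

$$
A:=\{0\}\times\mathbb R,\qquad B:=\mathbb R_+\times\mathbb R_+ .
$$

Programs with one biactive constraint show that $K$ must meet every *segment* from $A$ to $B$. The Poincaré-Miranda argument applies if $K$ meets every *path* from $A$ to $B$. Since multiplier sets are convex, one might expect segments to be all that matters.

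We prove that, for tight sets (Definition 4.1), the path condition is the exact one. Given a path that avoids a tight set $K$, we construct a program in which imposing $K$ on all multiplier pairs but one forces the last pair to lie close to that path. These programs satisfy every MPVC-tailored constraint qualification of [8] other than MPVC-LICQ. Hence none of those assumptions yields more tight conditions than MPVC-GCQ does.

Section 2 reduces the question to convex geometry, and Section 3 states the Poincaré-Miranda argument in its general form. Section 4 contains the construction and the main result. Section 5 extends it to conditions that couple several constraints. Section 6 exhibits, for each $q$, a tight condition that is necessary with up to $q$ biactive constraints but not in general. Section 7 gives some final remarks.

Notation: We write $\xi_+:=\max\{\xi,0\}$, and $|u|:=\sum_j u_j$ for a nonnegative vector $u$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closure, dual cone and $q$-th Cartesian power of a set $C$ are $cl(C)$, $C^*$ and $C^q$. A polytope is a bounded convex polyhedron.

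## 2 Preliminaries

Let $x^*$ be feasible for (1), and put $I_g:=\{i\mid g_i(x^*)=0\}$. As in [8], we split $\{1,\dots,l\}$ into the sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, whose subscripts give the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. Let $q$ be the number of elements of $I_{00}$. Only $q\ge1$ is of interest.

For a partition $(\beta_1,\beta_2)$ of $I_{00}$, let $\mathcal L(\beta_1,\beta_2)$ be the cone of all $d$ with

$$
\begin{array}{ll}
\nabla g_i(x^*)^Td\le0\ \ (i\in I_g), & \nabla h_j(x^*)^Td=0\ \ (j=1,\dots,p),\\
\nabla H_i(x^*)^Td=0\ \ (i\in I_{0+}\cup\beta_2), & \nabla H_i(x^*)^Td\ge0\ \ (i\in I_{0-}\cup\beta_1),\\
\nabla G_i(x^*)^Td\le0\ \ (i\in I_{+0}\cup\beta_1).
\end{array}
$$

Let $\mathcal L_{MPVC}(x^*)$ be the union of these cones, and let $\mathcal T(x^*)$ be the tangent cone of the feasible set. *MPVC-GCQ* is the equality $\mathcal T(x^*)^*=\mathcal L_{MPVC}(x^*)^*$.

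A *weak multiplier* at $x^*$ is a vector $(\lambda,\mu,\eta^G,\eta^H)$ satisfying

$$
\nabla f(x^*)+\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\sum_{j=1}^p\mu_j\nabla h_j(x^*)-\sum_{i=1}^l\eta_i^H\nabla H_i(x^*)+\sum_{i=1}^l\eta_i^G\nabla G_i(x^*)=0
\tag{2}
$$

and

$$
\begin{gathered}
\lambda\ge0,\qquad \eta_i^H=0\ (i\in I_{+0}\cup I_{+-}),\qquad \eta_i^H\ge0\ (i\in I_{0-}),\\
\eta_i^G=0\ (i\in I_{+-}\cup I_{0+}\cup I_{0-}),\qquad \eta_i^G\ge0\ (i\in I_{+0}\cup I_{00}).
\end{gathered}
$$

Put $W:=\mathbb R_+\times\mathbb R$. The tuples $(\eta_i^G,\eta_i^H)_{i\in I_{00}}$ arising from weak multipliers form a convex set $\Lambda(x^*)\subseteq W^q$.

**Definition 2.1** *Let $K\subseteq W$ be closed.*

*(a) The point $x^*$ is* $K$-stationary *if $\Lambda(x^*)\cap K^q\neq\emptyset$.*

*(b) $K$ is a* multiplier rule *if, for every program (1), each local minimizer satisfying MPVC-GCQ is $K$-stationary.*

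The KKT conditions, M-stationarity and T-stationarity correspond to

$$
K_S:=A\cap B,\qquad K_M:=\{(u,v)\in W\mid uv=0\},\qquad K_T:=\{(u,v)\in W\mid uv\le0\}.
$$

**Definition 2.2** *A convex set $\Lambda\subseteq W^q$ is* complete *if it meets each of the $2^q$ products $C_1\times\dots\times C_q$ with $C_i\in\{A,B\}$.*

The following fact is known, cf. [2, 7].

**Lemma 2.3** *If $x^*$ is a local minimizer of (1) satisfying MPVC-GCQ, then $\Lambda(x^*)$ is complete.*

**Proof.** Given the sets $C_i$, put $\beta_1:=\{i\mid C_i=B\}$ and $\beta_2:=\{i\mid C_i=A\}$. Then

$$
\nabla f(x^*)\in\mathcal T(x^*)^*=\mathcal L_{MPVC}(x^*)^*\subseteq\mathcal L(\beta_1,\beta_2)^* .
$$

Farkas' lemma yields a weak multiplier with $\eta_i^H\ge0$ on $\beta_1$ and $\eta_i^G=0$ on $\beta_2$. $\square$

Conversely, let $\Lambda\subseteq W^q$ be a complete polytope with vertices $(u_i^j,v_i^j)_{i=1}^q$, $j=1,\dots,m$. Its *test problem* is the following MPVC in the variables $x=(x_0,x^G,x^H)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$:

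$$
\begin{array}{lll}
\min & x_0+\|x\|^2\\
\text{s.t.} & g_j(x):=(v^j)^Tx^H-(u^j)^Tx^G-x_0\le0 & \forall j=1,\dots,m,\\
& x_i^H\ge0,\quad x_i^Gx_i^H\le0 & \forall i=1,\dots,q.
\end{array}
\tag{3}
$$

Here $G_i(x)=x_i^G$ and $H_i(x)=x_i^H$, and all these indices are biactive at the origin.

For this program, the Mangasarian-Fromovitz condition *MPVC-MFCQ* of [8] at the origin requires that the $\nabla H_i$ be linearly independent and that some $d$ satisfy $\nabla g_j^Td<0$, $\nabla G_i^Td<0$, $\nabla H_i^Td=0$ for all $i,j$. The Slater condition *MPVC-SCQ* requires a point $\hat x$ with $g_j(\hat x)<0$, $G_i(\hat x)\le0$, $H_i(\hat x)=0$ for all $i,j$.

**Lemma 2.4** *The origin is the unique global minimizer of (3), and $\Lambda(0)=\Lambda$. Moreover, MPVC-SCQ holds, and MPVC-MFCQ and MPVC-GCQ hold at the origin.*

**Proof.** Let $x$ be feasible. Choose $(u_i,v_i)_{i=1}^q\in\Lambda$ with $(u_i,v_i)\in B$ if $x_i^H>0$ and $(u_i,v_i)\in A$ if $x_i^H=0$. In both cases $v_ix_i^H-u_ix_i^G\ge0$. A convex combination of the constraints $g_j(x)\le0$ therefore gives

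$$
x_0\ge v^Tx^H-u^Tx^G\ge0 .
$$

So the objective is at least $\|x\|^2$, which proves the first assertion.

At the origin, (2) reads

$$
\sum_j\lambda_j=1,\qquad \eta^G=\sum_j\lambda_ju^j,\qquad \eta^H=\sum_j\lambda_jv^j .
$$

Hence $\Lambda(0)=\Lambda$.

For MPVC-SCQ, take $\hat x=(1,0,0)$. For MPVC-MFCQ, take $d^G=(-1,\dots,-1)$, $d^H=0$ and $d_0$ sufficiently large. Finally, MPVC-MFCQ implies MPVC-GCQ by [8, Theorem 4.4]. $\square$

## 3 Optimality Conditions from Separators

The argument of this section is that of Harder [7]. We only replace his particular cones by general sets.

**Definition 3.1** *A closed set $K\subseteq W$ is a* separator *if it meets every continuous path $\gamma:[0,1]\to W$ with $\gamma(0)\in A$ and $\gamma(1)\in B$.*

Constant paths show that every separator contains $K_S$.

**Lemma 3.2** *A set is a separator if and only if it is the zero set of a continuous function $\Phi:W\to\mathbb R$ with $\Phi\le0$ on $A$ and $\Phi\ge0$ on $B$.*

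**Proof.** Such a zero set is a separator by the intermediate value theorem.

Conversely, let $K$ be a separator. Let $V$ consist of the points that can be joined to $A$ by a path in $W\setminus K$. Then $A\setminus K\subseteq V$ and $V\cap B=\emptyset$. Both $V$ and $W\setminus(K\cup V)$ are relatively open in $W$. Hence the function equal to $-\operatorname{dist}(\cdot,K)$ on $V$ and to $\operatorname{dist}(\cdot,K)$ elsewhere is continuous and has the required properties. $\square$

The Poincaré-Miranda theorem [9] states that a continuous map $F:[0,1]^q\to\mathbb R^q$ has a zero if, for each $i$, one has $F_i(t)\le0$ whenever $t_i=0$ and $F_i(t)\ge0$ whenever $t_i=1$.

**Theorem 3.3** *If $K_1,\dots,K_q$ are separators, then $K_1\times\dots\times K_q$ meets every complete convex set $\Lambda\subseteq W^q$. In particular, every separator is a multiplier rule.*

**Proof.** For $e\in\{0,1\}^q$, choose $z^e\in\Lambda$ with $z_i^e\in A$ if $e_i=0$ and $z_i^e\in B$ if $e_i=1$. For $t\in[0,1]^q$, put

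$$
z(t):=\sum_{e}\Big(\prod_{i:\,e_i=1}t_i\prod_{i:\,e_i=0}(1-t_i)\Big)z^e\in\Lambda .
$$

Since $A$ and $B$ are convex, $z_i(t)\in A$ if $t_i=0$ and $z_i(t)\in B$ if $t_i=1$. Take $\Phi_i$ for $K_i$ from Lemma 3.2, and apply the Poincaré-Miranda theorem to $F_i(t):=\Phi_i(z_i(t))$. The last assertion follows from Lemma 2.3. $\square$

For example, the cones

$$
K_\theta:=K_S\cup\mathbb R_+(\cos\theta,-\sin\theta),\qquad \theta\in[0,\pi/2],
$$

are separators, with $\Phi(u,v)=\min\{u,\ u\sin\theta+v\cos\theta\}$. The cone $K_{\pi/2}=A$ gives the condition $\eta_i^G=0$. The cone $K_0$ gives $\eta_i^G\ge0$, $\eta_i^H\ge0$, $\eta_i^G\eta_i^H=0$. Separators need not be cones: one can also always achieve $\eta_i^G=(\min\{\eta_i^H,0\})^2$ on $I_{00}$.

## 4 Counterexamples for Nonseparating Sets

We prove the converse of Theorem 3.3 for the following class.

**Definition 4.1** *A closed set $K\subseteq W$ is* tight *if there is $\bar v>0$ such that $cl(K\setminus A)$ contains no point $(0,v)$ with $v\ge\bar v$.*

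Thus, near each sufficiently large KKT pair, a tight set admits only KKT pairs. The cone $K_T$ is tight, and so is every closed subset of a tight set. Every closed semialgebraic set $K\subseteq W$ with empty interior is tight as well. Indeed, $X:=K\setminus A$ then has dimension at most one, so $cl(X)\setminus X$ is finite [3, Section 2.8].

It is standard that $\xi_+$ is the unique solution $s$ of the complementarity problem $s\ge0$, $s-\xi\ge0$, $s(s-\xi)=0$. The key step is to imitate this problem by many rescaled copies of $K$ without destroying completeness. An arbitrarily small hole of $K$ on the negative $v$-axis is enough.

**Lemma 4.2** *Let $K$ be tight with $(0,-w)\notin K$ for some $w>0$, and let $0<\delta<R$. Then there are $N\in\mathbb N$ and positive numbers $\bar v,a,b_1,\dots,b_N$ such that the polytope $U:=\{u\in\mathbb R_+^N\mid |u|\le R\}$ and the affine maps*

$$
z_j(u,\xi):=\big(au_j,\ \bar v+b_j(|u|-\xi)\big),\qquad j=1,\dots,N,
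$$

*have the following properties for every $\xi\in[-R,R]$.*

*(a) For any $C_1,\dots,C_N\in\{A,B\}$, there is $u\in U$ with $|u|\le\xi_+$ and $z_j(u,\xi)\in C_j$ for all $j$.*

*(b) If $u\in U$ and $z_j(u,\xi)\in K$ for all $j$, then $\xi_+-\delta\le|u|\le\xi_+$.*

**Proof.** Take $\bar v$ from Definition 4.1. Since $K$ is closed, there is $\rho>0$ with

$$
\big([0,\rho]\times[-w-\rho,-w]\big)\cap K=\emptyset .
\tag{4}
$$

Put $\kappa:=(\bar v+w+\rho)/(\bar v+w)>1$, choose $N$ with $\kappa^N\delta\ge R$, and set

$$
b_j:=\frac{\bar v+w}{\kappa^{j-1}\delta},\qquad j=1,\dots,N .
$$

The compact segment $\{0\}\times[\bar v,\bar v+2b_1R]$ is disjoint from $cl(K\setminus A)$. Hence there is $\rho'\in(0,\rho]$ with

$$
\big((0,\rho']\times[\bar v,\bar v+2b_1R]\big)\cap K=\emptyset .
\tag{5}
$$

Put $a:=\rho'/R$, so that $0\le au_j\le\rho'$ for all $u\in U$.

(a) If all $C_j$ equal $A$, take $u=0$. Otherwise choose $j_0$ with $C_{j_0}=B$, and put $u_{j_0}:=\xi_+$ and $u_j:=0$ for $j\ne j_0$. Then $|u|-\xi\ge0$. Therefore $z_{j_0}(u,\xi)\in B$, and $z_j(u,\xi)\in A\cap B$ for $j\ne j_0$.

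(b) Put $v:=|u|-\xi\in[-R,2R]$. Suppose that $v\le-\delta$. Then $\kappa^{j-1}\delta\le-v\le\kappa^j\delta$ for some $j\in\{1,\dots,N\}$, and

$$
\bar v+b_jv\in[\bar v-\kappa(\bar v+w),\,-w]=[-w-\rho,-w].
$$

This contradicts (4). Hence $|u|>\xi-\delta$, and together with $|u|\ge0$ we obtain the lower bound.

If $v<0$, then $|u|<\xi\le\xi_+$. If $v\ge0$, then $\bar v+b_jv\in[\bar v,\bar v+2b_1R]$ for all $j$, so (5) forces $u=0$. This proves the upper bound. $\square$

We now use this lemma to make one multiplier pair follow a prescribed path.

**Proposition 4.3** *If $K$ is tight and not a separator, then there are $q\ge1$ and a complete polytope $\Lambda\subseteq W^q$ with $\Lambda\cap K^q=\emptyset$.*

**Proof.** Some path in $W$ from $A$ to $B$ avoids $K$. The path is compact, $K$ is closed and $W$ is convex, so we may replace the path by its piecewise linear interpolant on a sufficiently fine grid $t_k=k/r$, $k=0,\dots,r$. We obtain a path $\gamma=(\varphi,\psi)$ and a number $\varepsilon\in(0,1)$ such that $\varphi\ge0$, $\varphi(0)=0$, $\psi(1)\ge0$ and

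$$
\|z-\gamma(t)\|_\infty>\varepsilon\qquad\forall z\in K,\ t\in[0,1].
\tag{6}
$$

If $\psi(0)\ge0$, then $\gamma(0)\in(A\cap B)\setminus K$, and we take $q=1$ and $\Lambda=\{\gamma(0)\}$. So assume that $w:=-\psi(0)>0$.

Since $\varphi$ and $\psi$ are piecewise linear on the grid and $\varphi(0)=0$, there are coefficients $c_k,\tilde c_k$ with

$$
\varphi(t)=\sum_{k=0}^rc_k(t-t_k)_+,\qquad
\psi(t)=\psi(1)+\sum_{k=0}^r\tilde c_k(t_k-t)_+\qquad\forall t\in[0,1].
\tag{7}
$$

The two expansions start from opposite ends of the interval, which is what will make $\Lambda$ complete. Apply Lemma 4.2 with

$$
R:=1+\sum_k|c_k|+\sum_k|\tilde c_k|,\qquad \delta:=\varepsilon/R .
$$

For a parameter vector

$$
(t,u^0,\dots,u^r,\tilde u^0,\dots,\tilde u^r,y)\in[0,1]\times U^{2r+3},
$$

put $\xi:=\sum_kc_k|u^k|$ and form the pairs

$$
z_j(u^k,t-t_k),\qquad z_j(\tilde u^k,t_k-t),\qquad z_j(y,\xi)\qquad(j=1,\dots,N,\ k=0,\dots,r),
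\tag{8}
$$

together with the pair

$$
z_0:=\Big(|y|,\ \psi(1)+\sum_k\tilde c_k|\tilde u^k|\Big).
$$

These $q:=(2r+3)N+1$ pairs lie in $W$ and depend affinely on the parameter vector. The resulting tuples therefore form a polytope $\Lambda\subseteq W^q$.

*$\Lambda$ is complete.* Prescribe $A$ or $B$ for each of the $q$ pairs. Put $t:=0$ if $A$ is prescribed for $z_0$, and $t:=1$ otherwise. By Lemma 4.2(a), we can choose $u^k$ and $\tilde u^k$ such that their pairs in (8) lie in the prescribed sets and

$$
|u^k|\le(t-t_k)_+\le1,\qquad|\tilde u^k|\le(t_k-t)_+ .
$$

Then $\xi\in[-R,R]$, so we can choose $y$ in the same way, with $|y|\le\xi_+$.

It remains to check $z_0$. If $t=0$, then all $u^k$ vanish, hence $\xi=0$, $y=0$ and $z_0\in A$. If $t=1$, then all $\tilde u^k$ vanish, hence $z_0=(|y|,\psi(1))\in B$.

*$\Lambda$ misses $K^q$.* Consider a parameter vector for which all pairs in (8) belong to $K$. Lemma 4.2(b) gives

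$$
0\le(t-t_k)_+-|u^k|\le\delta,\qquad 0\le(t_k-t)_+-|\tilde u^k|\le\delta .
$$

In particular, $|u^k|\le1$ and thus $\xi\in[-R,R]$. By (7), $\xi$ differs from $\varphi(t)$ by at most $\delta\sum_k|c_k|$. The same holds for $\xi_+$, because $\varphi(t)\ge0$.

Applying Lemma 4.2(b) to $y$, we find that $|y|$ differs from $\varphi(t)$ by at most $\delta(1+\sum_k|c_k|)\le\varepsilon$. By (7) again, the second component of $z_0$ differs from $\psi(t)$ by at most $\delta\sum_k|\tilde c_k|\le\varepsilon$. Hence $\|z_0-\gamma(t)\|_\infty\le\varepsilon$, and (6) shows that $z_0\notin K$. $\square$

This gives our main result.

**Theorem 4.4** *For a tight set $K$, the following statements are equivalent.*

*(a) $K$ is a multiplier rule.*

*(b) The minimizer of every test problem (3) is $K$-stationary.*

*(c) $K$ is a separator.*

**Proof.** Lemma 2.4 shows that (a) implies (b). Proposition 4.3 and Lemma 2.4 show that (b) implies (c). Theorem 3.3 shows that (c) implies (a). $\square$

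Call a multiplier rule *minimal* if no proper closed subset of it is a multiplier rule. The classical stationarity concepts can be recovered from the minimal rules.

**Corollary 4.5**

*(a) If $K$ is a tight multiplier rule, then so is $K\cap K_T$, and $K$ contains a minimal multiplier rule.*

*(b) The union of all tight minimal multiplier rules is $K_T$, and their intersection is $K_S$.*

*(c) Every multiplier rule contained in $K_M$ contains $K_0$ or $K_{\pi/2}$. These two rules are minimal, and their union is $K_M$.*

**Proof.** By Theorem 4.4, we may argue with separators throughout.

(a) Consider a path from $A$ to $B$. If it starts in $K_S$, it meets $K\cap K_T$. Otherwise, stop it when its second component first vanishes. This gives a path from $A$ to $B$ inside $\mathbb R_+\times\mathbb R_-\subseteq K_T$, which meets $K$. Hence $K\cap K_T$ is a separator. Since paths are compact, the intersection of a chain of separators is a separator. Zorn's lemma now yields a minimal one inside $K$.

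(b) Every tight minimal rule contains $K_S$ and, by (a), lies in $K_T$. Each point of $K_\theta\setminus K_S$ is the only point of $K_\theta$ on the quarter circle in $\mathbb R_+\times\mathbb R_-$ that passes through it and is centered at the origin. Hence every $K_\theta$ is minimal. These cones have union $K_T$ and intersection $K_S$.

(c) A separator $K\subseteq K_M$ containing neither cone omits points $(0,-w)$ and $(u,0)$ with $u,w>0$. It then misses the segment between them, a contradiction. $\square$

## 5 Coupled Optimality Conditions

One may try to gain more by relating the multipliers of different constraints, for instance by requiring $\eta_i^G\eta_j^H\ge0$ for all biactive $i\ne j$.

**Definition 5.1** *A* coupled condition *is a sequence $\mathcal D=(D_k)_{k\ge1}$ of closed sets $D_k\subseteq W^k$. A tuple $z\in W^q$* satisfies *$\mathcal D$ if $(z_{i_1},\dots,z_{i_k})\in D_k$ for all $k\le q$ and all pairwise distinct indices $i_1,\dots,i_k$. A feasible point $x^*$ is* $\mathcal D$-stationary *if some element of $\Lambda(x^*)$ satisfies $\mathcal D$.*

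The next result shows that, when $D_1$ is tight, every necessary condition of this kind follows from an uncoupled one.

**Theorem 5.2** *For a coupled condition $\mathcal D$ with $D_1$ tight, the following statements are equivalent.*

*(a) For every program (1), each local minimizer satisfying MPVC-GCQ is $\mathcal D$-stationary.*

*(b) The minimizer of every test problem (3) is $\mathcal D$-stationary.*

*(c) There is a separator $K$ with $K^k\subseteq D_k$ for all $k$.*

**Proof.** By Theorem 3.3 and Lemma 2.4, it suffices to show that (b) implies (c). By (b) and Lemma 2.4, every complete polytope contains a tuple satisfying $\mathcal D$. Call a set $Y\subseteq W$ *compatible* if $Y^k\subseteq D_k$ for all $k$.

We first show that every complete polytope $\Lambda\subseteq W^q$ contains a point $\bar y$ for which $\{\bar y_1,\dots,\bar y_q\}$ is compatible. Fix $\nu\in\mathbb N$, and cover $\Lambda$ by finitely many sets of diameter at most $1/\nu$. Every power $\Lambda^s$ is a complete polytope, so it contains a tuple satisfying $\mathcal D$. If $s$ is large, then $\nu$ of the $s$ blocks of this tuple lie in the same covering set. Denote them by $y^{\nu,1},\dots,y^{\nu,\nu}\in\Lambda$.

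Along a subsequence, $y^{\nu,1}$ converges to some $\bar y\in\Lambda$, and then so does $y^{\nu,j}$ for each fixed $j$. Let $i_1,\dots,i_k$ be indices, not necessarily distinct. For $\nu\ge k$ we have

$$
\big(y^{\nu,1}_{i_1},\dots,y^{\nu,k}_{i_k}\big)\in D_k,
$$

because these pairs come from different blocks. Since $D_k$ is closed, it follows that $(\bar y_{i_1},\dots,\bar y_{i_k})\in D_k$, as claimed.

Now let $\Pi$ be the Cartesian product of all complete polytopes, for all $q$. It is compact by Tychonoff's theorem. For a finite family $\mathcal F$ of complete polytopes, let $\Pi_{\mathcal F}$ consist of those elements of $\Pi$ for which the pairs occurring in the components indexed by $\mathcal F$ together form a compatible set. This set is closed. It is nonempty by the first step, applied to the product of the members of $\mathcal F$. Since $\Pi_{\mathcal F\cup\mathcal F'}\subseteq\Pi_{\mathcal F}\cap\Pi_{\mathcal F'}$, all these sets have a common element.

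Let $Y$ be the set of all pairs occurring in this element, and put $K:=cl(Y)$. Then $Y$ is compatible, and so is $K$, because the $D_k$ are closed. In particular $K\subseteq D_1$, so $K$ is tight. By construction, $K^q$ meets every complete polytope in $W^q$, for every $q$. Proposition 4.3 shows that $K$ is a separator. $\square$

Together with Corollary 4.5(c), this determines how far [8, Theorem 3.4] can be sharpened by coupled conditions. Every necessary coupled condition with $D_1\subseteq K_M$ is implied by $K_0$-stationarity or by $K_{\pi/2}$-stationarity.

## 6 Programs with Few Biactive Constraints

If a closed cone is not a multiplier rule, a single biactive constraint reveals this. Indeed, a cone that contains $K_S$ and meets the segment from $(0,-1)$ to $(1,0)$ contains some $K_\theta$. For general tight sets, the use of many constraints in Proposition 4.3 is unavoidable. To show this, we remove a thin arc from the T-stationarity cone:

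$$
K(\varepsilon):=K_S\cup\{z\in\mathbb R_+\times\mathbb R_-\mid\ \|z\|\notin(1,1+\varepsilon)\},\qquad 0<\varepsilon\le1 .
$$

**Lemma 6.1** *The polar angles of the points $z$ on a given line with $1<\|z\|<1+\varepsilon$ form a set of measure at most $2\sqrt{3\varepsilon}$.*

**Proof.** A line through the origin gives a null set. Otherwise, let $h>0$ be the distance of the line from the origin, and measure the angle $\omega$ from its normal. Then $\|z\|=h/\cos\omega$ on the line. Two such angles $0\le\omega_1\le\omega_2$ of points in the annulus satisfy

$$
\frac1{1+\varepsilon}\le\frac{\cos\omega_2}{\cos\omega_1}\le\cos(\omega_2-\omega_1).
$$

Hence $\omega_2-\omega_1\le\arctan\sqrt{2\varepsilon+\varepsilon^2}\le\sqrt{3\varepsilon}$. Negative angles are symmetric. $\square$

**Theorem 6.2** *The set $K(\varepsilon)$ is never a multiplier rule. However, if $\varepsilon\le2^{-8q^2}$, then every local minimizer of (1) that satisfies MPVC-GCQ and has at most $q$ biactive indices is $K(\varepsilon)$-stationary.*

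**Proof.** The set $K(\varepsilon)$ is tight and misses the quarter circle of radius $1+\varepsilon/2$ in $\mathbb R_+\times\mathbb R_-$. So the first assertion follows from Theorem 4.4.

For the second, we may assume that there are exactly $q$ biactive indices. By Lemma 2.3, we can choose a point of $\Lambda(x^*)$ in each of the $2^q$ products of Definition 2.2. Let $\Delta\subseteq\mathbb R^{2^q}$ be the unit simplex, and let $Z=(Z_1,\dots,Z_q)$ be the linear map sending its vertices to these points. Then $Z(\Delta)\subseteq\Lambda(x^*)$ is complete.

For $\theta\in\Theta:=(0,\pi/2)^q$ and $J\subseteq\{1,\dots,q\}$, define the polytope

$$
P(J,\theta):=\{\sigma\in\Delta\mid(\sin\theta_j,\cos\theta_j)Z_j\sigma=0\ \ (j\in J),\quad Z_j\sigma\in K_S\ \ (j\notin J)\}.
$$

Theorem 3.3, applied to $K_{\theta_1},\dots,K_{\theta_q}$, shows that for each $\theta$ some $P(J,\theta)$ is nonempty and hence has a vertex.

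Let $E_i$ be the set of all $\theta\in\Theta$ such that, for some $J$ containing $i$, some vertex $\sigma$ of $P(J,\theta)$ satisfies $1<\|Z_i\sigma\|<1+\varepsilon$. By the Tarski-Seidenberg theorem [3], $E_i$ is semialgebraic in the variables $\tan\theta_j$, so it is measurable. If $\theta$ lies in no $E_i$, then any vertex $\sigma$ of a nonempty $P(J,\theta)$ gives $Z\sigma\in K(\varepsilon)^q$. It therefore suffices to show that the $E_i$ do not cover $\Theta$.

Fix $i$ and the angles $\theta_j$, $j\ne i$. Suppose that $\theta\in E_i$, with corresponding $J$ and $\sigma$. The vertex $\sigma$ is the unique solution of the system of its active constraints. This system consists of

1) the equations $\sigma_e=0$ outside the support of $\sigma$;

2) the equation $\sum_e\sigma_e=1$;

3) for each $j\ne i$, one of three conditions: $(\sin\theta_j,\cos\theta_j)Z_j\sigma=0$, or the first component of $Z_j\sigma$ vanishes, or $Z_j\sigma=0$;

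4) the equation $(\sin\theta_i,\cos\theta_i)Z_i\sigma=0$.

Items 2)–4) comprise at most $2q$ equations, so the support has at most $2q$ elements. There are at most $(2^q)^{2q}=4^{q^2}$ such supports. Thus 1)–3) is one of at most $3^{q-1}4^{q^2}$ systems, and this list of systems does not depend on $\theta_i$.

The solution set of 1)–3) has dimension at most one, since one further equation determines $\sigma$. Consequently $Z_i\sigma$ lies on one of at most $3^{q-1}4^{q^2}$ lines that do not depend on $\theta_i$. The polar angle of $Z_i\sigma$ is $-\theta_i$. By Lemma 6.1 and Fubini's theorem, the measure of $E_1\cup\dots\cup E_q$ is at most

$$
\Big(\frac\pi2\Big)^{q-1}q\,3^{q-1}4^{q^2}\cdot2\sqrt{3\varepsilon}\ \le\ \Big(\frac\pi2\Big)^{q-1}\frac{\sqrt3}{2}\ <\ \Big(\frac\pi2\Big)^{q}.
$$

Here we used $\sqrt\varepsilon\le4^{-2q^2}$ and $q\,3^{q-1}\le4^{q^2-1}$. The right-hand side is the measure of $\Theta$, which completes the proof. $\square$

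## 7 Final Remarks

Among tight sets, the Poincaré-Miranda argument produces every multiplier rule. Coupling the constraints as in Definition 5.1 gives nothing sharper. Neither does assuming affine constraint functions, MPVC-MFCQ, MPVC-SCQ, a strongly convex objective and global optimality all at once.

These results concern conditions on a single multiplier vector that are fixed independently of the problem data. They do not cover concepts that use several multipliers or the constraint gradients themselves, such as those in [2, 5].

Tightness enters the construction only through (5), and we do not know whether it can be omitted from Theorem 4.4. A concrete open case is the set obtained from the whole half-plane $W$ by removing a sufficiently thin open neighborhood of the unit quarter circle in $\mathbb R_+\times\mathbb R_-$.
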